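\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prp}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}[theorem]{Remark}

\begin{document}
\title{A Short Proof of the Aggregation Criterion for\\
Best Response Dynamics on Weighted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An evolutionary game on a weighted network can be reduced in dimension when the
players fall into classes whose members always act alike. Wang and Wu
characterized such partitions for synchronous myopic best response, with at
least two strategies and no isolated player. Initial agreement within the
classes persists, for every game and every such initial profile, if and only if
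members of a class distribute their edge weight over the classes in the same
proportions. We give a short, self-contained proof. For necessity, the original
case analysis of systems of inequalities is replaced by one round of one stag
hunt game. The reduction to the aggregated network, with or without matching
external controls, follows in a few lines.
\end{abstract}

\section{Introduction}
Since the work of Nowak and May \cite{NM}, the influence of a network on the
evolution of strategies has been a central theme of evolutionary game theory. In
control theory, networked games are often written as linear systems by means of
the semi-tensor product \cite{CHQX}. With $n$ players and $k$ strategies such a
system has $k^n$ states, so it is useful to know when several players can be
treated as one.

Wang and Wu \cite{WW} answered this question for the weighted networked
evolutionary game (WNEG) under myopic best response. Their main result
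\cite[Theorem 4.1]{WW} characterizes backward equivalence, that is, permanent
agreement inside each class of a partition, by a condition on the normalized
edge weights. Sufficiency is a short induction. Nearly all the work lies in
necessity, which they obtain from systems of payoff inequalities indexed by
profiles and pairs of strategies. Theirs is the only earlier proof of the
theorem that we know.

This paper proves necessity by writing down a single game. Strategy 1 pays a
fixed amount $\theta$, while strategy 2 pays $1$ against itself and nothing
otherwise. If exactly one class plays 2, each player simply compares $\theta$
with the share of its edge weight that goes to that class. Two players with
different shares are therefore separated by any $\theta$ between them. The
threshold form of best response in coordination games is classical \cite{Mo},
and testing synchrony with a specially chosen map is standard for coupled cell
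networks \cite{GST,SAH}. Our contribution is to combine the two. For $k\geq2$
and networks without isolated players, we do the following.
\begin{enumerate}
\item[(i)] We prove both directions of the criterion from the definitions, using
no auxiliary result.
\item[(ii)] We recover the equivalence in \cite{WW} between the WNEG and the
aggregated WNEG, also when matching control players are attached to both.
\item[(iii)] We make the quantifiers explicit. As in the proof in \cite{WW},
necessity refers to all games and all initial profiles that are constant on the
classes. We show that it is false if the game or the initial profile is
prescribed arbitrarily.
\end{enumerate}
Section 2 fixes notation and Section 3 describes the model. Section 4 contains
the theorem, its complete proof and its consequences. Section 5 compares the two
proofs, and Section 6 closes with related work. The Appendix justifies (iii) and
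is not needed for the theorem.

\section{Preliminaries}
We use the following symbols.
\begin{itemize}
\item $[a:b]$: the integers from $a$ to $b$.
\item $N=[1:n]$: the players. $\mathcal{D}_k=[1:k]$: the strategies.
\item $x=(x_1,\dots,x_n)\in\mathcal{D}_k^n$: a profile.
\item $\mathcal{H}=\{H_1,\dots,H_M\}$: a partition of $N$ into nonempty classes.
\item $S'$: the set of profiles that are constant on each class of
$\mathcal{H}$.
\end{itemize}

\section{Problem formulation}
The model is that of \cite{WW}, written without the semi-tensor product.

\begin{definition}
A WNEG is specified by a symmetric nonnegative weight matrix
$A=(a_{li})_{n\times n}$ and a real payoff matrix $C=(c_{sq})_{k\times k}$. Put
$d_i=\sum_{l\in N}a_{li}$. Against the profile $x$, strategy $s$ earns player
$i$ the payoff
\begin{equation}\label{pay}
p_i(s,x)=\sum_{l\in N}\frac{a_{li}}{d_i}\,c_{s x_l}.
\end{equation}
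All players update at once by myopic best response, with ties resolved in favor
of the smallest strategy:
\begin{equation}\label{dyn}
x_i(t+1)=\min\,\operatorname*{argmax}_{s\in\mathcal{D}_k}\,p_i(s,x(t)).
\end{equation}
\end{definition}

Throughout, $d_i>0$ for all $i$ and $k\geq2$. Both assumptions are implicit in
\cite{WW}: the first is needed to define \eqref{pay}, and for $k=1$ there is
only one profile. For $B\subseteq N$, the share of the edge weight of player $i$
that goes to $B$ is
\[
w_i(B)=\frac{1}{d_i}\sum_{l\in B}a_{li}\in[0,1].
\]

\begin{definition}
The aggregated WNEG has one super player for each class, the same payoff matrix
$C$, and the weights
\[
\bar a_{\mu\nu}=\min_{j\in H_\nu}\sum_{l\in H_\mu}a_{lj},
\qquad \mu,\nu\in[1:M].
\]
These weights need not be symmetric. If
$\bar d_\nu=\sum_\mu\bar a_{\mu\nu}>0$ for all $\nu$, then \eqref{pay} and
\eqref{dyn} with these weights define a trajectory $y(t)\in\mathcal{D}_k^M$. The
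aggregated WNEG is \emph{equivalent} to the WNEG if it is defined and the
identities $x_i(t)=y_\nu(t)$, $i\in H_\nu$, $\nu\in[1:M]$, hold for all
$t\geq0$ whenever they hold for $t=0$.
\end{definition}

\noindent\textbf{Question:} For which partitions are the two systems equivalent,
whatever the payoff matrix?

\section{Dimension reduction of the WNEG via a stag hunt}
We prove the criterion first, and then read off the reduced system and its
controlled version.

\subsection{Backward equivalence}
\begin{definition}\label{be}
The partition $\mathcal{H}$ is a \emph{backward equivalence} for the payoff
matrix $C$ and the initial profile $x(0)$ if $x(t)\in S'$ for all $t\geq0$.
\end{definition}

\begin{theorem}[Wang and Wu \cite{WW}]\label{main}
Let $k\geq2$ and let all $d_i$ be positive. Consider the conditions that, for
all $H,H'\in\mathcal{H}$ and $i,j\in H$,
\begin{enumerate}
\item[$\mathrm{i)}$] $x_i(0)=x_j(0)$;
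\item[$\mathrm{ii)}$] $w_i(H')=w_j(H')$.
\end{enumerate}
If $\mathrm{i)}$ and $\mathrm{ii)}$ hold, then $\mathcal{H}$ is a backward
equivalence for every $C$. Conversely, backward equivalence implies
$\mathrm{i)}$, and backward equivalence for every $C$ and every $x(0)$
satisfying $\mathrm{i)}$ implies $\mathrm{ii)}$.
\end{theorem}

\begin{proof}
(Sufficiency) Let $x\in S'$, and let $y_\mu$ be the strategy of the class
$H_\mu$. Grouping the terms of \eqref{pay} by class gives
\begin{equation}\label{group}
p_i(s,x)=\sum_{\mu=1}^{M}w_i(H_\mu)\,c_{s y_\mu}.
\end{equation}
By ii), members of a class have the same payoff for each $s$, so they choose the
same strategy. Thus $x(t)\in S'$ implies $x(t+1)\in S'$, and $x(0)\in S'$ by i).

(Necessity) Condition i) is the case $t=0$ of Definition \ref{be}. If ii) fails,
there are players $i,j$ in one class, a class $H'$ and a number $\theta$ with
\[
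0\leq w_i(H')<\theta<w_j(H').
\]
Let the players in $H'$ start with strategy 2 and all others with strategy 1, so
that i) holds. Put $c_{1q}=\theta$ for all $q$, put $c_{22}=1$, and let all
other entries of $C$ be $0$. By \eqref{pay}, the strategies $1,2,\dots,k$ earn
any player $l$ the payoffs
\[
\theta,\quad w_l(H'),\quad 0,\ \dots,\ 0.
\]
Hence $x_i(1)=1$ and $x_j(1)=2$, so $\mathcal{H}$ is not a backward equivalence
for this $C$ and $x(0)$.
\end{proof}

\begin{rem}
On strategies 1 and 2 the game above is the stag hunt
$\left(\begin{smallmatrix}\theta&\theta\\0&1\end{smallmatrix}\right)$ with
$0<\theta<1$. The best responses of $i$ and $j$ are unique, so necessity holds
under any tie-breaking rule. Neither direction uses the symmetry of $A$.
\end{rem}

The statement in \cite{WW} does not display the quantifiers over $C$ and $x(0)$.
They come from the question posed in Section 3 of that paper, which concerns
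every game, and from its proof of necessity, which ranges over all payoff
matrices and all profiles in $S'$. The next result, proved in the Appendix,
shows that neither quantifier can be dropped.

\begin{prp}\label{quant}
Let $k\geq2$.
\begin{enumerate}
\item[$\mathrm{a)}$] If all players start with the same strategy, then every
partition is a backward equivalence for every $C$, whether or not
$\mathrm{ii)}$ holds.
\item[$\mathrm{b)}$] For each finite set $\mathcal{C}$ of $k\times k$ payoff
matrices, some three-player network has a partition that violates
$\mathrm{ii)}$ and is a backward equivalence for all $C\in\mathcal{C}$ and all
$x(0)\in S'$.
\end{enumerate}
\end{prp}

Theorem \ref{main} answers the question of Section 3.

\begin{cor}\label{agg}
Under the assumptions of Theorem \ref{main}, the aggregated WNEG is equivalent
to the WNEG for every $C$ if and only if $\mathrm{ii)}$ holds.
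\end{cor}

\begin{proof}
Assume ii) and let $i\in H_\nu$. Then
$\bar a_{\mu\nu}=w_i(H_\mu)\min_{j\in H_\nu}d_j$. Summing over $\mu$ gives
$\bar d_\nu=\min_{j\in H_\nu}d_j>0$, so
$\bar a_{\mu\nu}/\bar d_\nu=w_i(H_\mu)$. The right side of \eqref{group} is
therefore the payoff $\bar p_\nu(s,y)$ of super player $\nu$, and equivalence
follows by induction on $t$. Conversely, equivalence keeps every trajectory that
starts in $S'$ inside $S'$. If this happens for every $C$, Theorem \ref{main}
gives ii).
\end{proof}

\subsection{Control via the aggregated network}
Following \cite[Section 4.2]{WW}, choose a set $X_a\subseteq[1:M]$ of controlled
super players. Give each $\nu\in X_a$ an extra neighbor, joined to it with
weight $b_\nu>0$, whose strategy $u_\nu(t)$ is set from outside. In the original
network, give each $i\in H_\nu$ an extra neighbor that also plays $u_\nu(t)$,
joined to $i$ with the matching weight $d_ib_\nu/\bar d_\nu$.

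\begin{prp}[cf.\ {\cite[Propositions 4.2 and 4.3]{WW}}]
If $\mathrm{ii)}$ holds, these two controlled systems are equivalent for every
$C$ and every control sequence.
\end{prp}

\begin{proof}
Suppose that $x_i(t)=y_\nu(t)$ for all $\nu$ and all $i\in H_\nu$. Put
$r_\nu=b_\nu/\bar d_\nu$ for $\nu\in X_a$. Strategy $s$ earns a controlled
player $i\in H_\nu$ and its super player, respectively,
\[
\frac{p_i(s,x(t))+r_\nu c_{s u_\nu(t)}}{1+r_\nu}
\qquad\text{and}\qquad
\frac{\bar p_\nu(s,y(t))+r_\nu c_{s u_\nu(t)}}{1+r_\nu}.
\]
The proof of Corollary \ref{agg} gives $p_i(s,x(t))=\bar p_\nu(s,y(t))$. Hence
every player, controlled or not, has the payoffs of its super player and makes
the same choice at time $t+1$.
\end{proof}

\section{Efficacy of the stag hunt argument}
Our proof of sufficiency is the induction of \cite{WW}, so the gain lies in
necessity. The argument in \cite[Appendix A]{WW} fixes a profile in $S'$ and
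considers the $k^2-k$ ways in which two players can disagree. It splits the
resulting inequalities according to the tie-breaking order and solves them for
the payoff difference against a pivot strategy. Four families of constraints on
$C$ then lead to a proportionality relation for that profile. Finally, the $k^M$
relations are combined to give ii).

None of these steps is needed above. A profile that singles out $H'$ exposes
$w_l(H')$ directly, so there are no relations to combine. The matrix $C$ is
explicit, so there are no inequalities to solve. The number $\theta$ lies
strictly between the two shares, so $i$ and $j$ face no ties.

A small example shows that degenerate profiles need no separate treatment
either. Take the path $1$--$3$--$4$--$2$ with unit weights and
$\mathcal{H}=\{\{1,2\},\{3\},\{4\}\}$. Here $w_1(\{4\})=0$ and $w_2(\{4\})=1$.
With $\theta=1/2$ and $x(0)=(1,1,1,2)$, we get $x_1(1)=1$ and $x_2(1)=2$. The
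pivot step of \cite{WW} divides by the weight that each of the two players gives
to the pivot strategy. At this profile one of those weights is zero for every
choice of pivot, whereas the present proof divides only by the $d_i$.

\section{Conclusion}
For $k\geq2$ and networks without isolated players, a partition that violates
the weight condition of Wang and Wu is broken in one round by a stag hunt.
Together with a grouping of terms, this proves their criterion.

The condition itself is familiar. It says that the random walk with transition
probabilities $a_{li}/d_i$ from $i$ to $l$ is lumpable in the sense of Kemeny
and Snell \cite{KS}. Related reductions are known for the replicator equation on
networks \cite{IMM}, for Boolean networks \cite{ALTTV}, and for continuous
threshold dynamics \cite[Theorem 2.4]{Bo}. For coupled cell networks, a
synchrony pattern is preserved by all admissible maps exactly when the partition
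is balanced \cite{GST}, and weighted versions are given in \cite{ADF,SAH}. The
necessity statements there assume invariance under all admissible maps or vector
fields. Theorem \ref{main} assumes it only for best response maps on a finite
strategy set, so the separating map must come from a payoff matrix. The stag
hunt supplies such a map.

The criterion has a limitation. By Proposition \ref{quant}, one particular game
or initial profile may admit further aggregations, and Theorem \ref{main} does
not describe them.

\section*{Appendix}
\begin{proof}[Proof of Proposition \ref{quant}]
a) If everyone plays $q$, then $p_i(s,x)=c_{sq}$ for all $i$. All players
therefore make the same choice, and by induction they agree at all times.

b) For $C\in\mathcal{C}$ and $q,r,s,s'\in\mathcal{D}_k$, consider the affine
function
\[
\lambda\longmapsto(1-\lambda)(c_{sq}-c_{s'q})+\lambda(c_{sr}-c_{s'r}).
\]
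There are finitely many such functions, and each is identically zero or has at
most one root. So we can choose $0<\lambda_1<\lambda_2<1$ such that each
function has the same sign (positive, negative or zero) at $\lambda_1$ as at
$\lambda_2$.

Take the triangle without loops with $a_{12}=1$ and
$a_{i3}=\lambda_i/(1-\lambda_i)$ for $i=1,2$, and let
$\mathcal{H}=\{\{1,2\},\{3\}\}$. Then $w_i(\{3\})=\lambda_i$ for $i=1,2$, so ii)
fails. Every profile in $S'$ has the form $x=(q,q,r)$, and
\[
p_i(s,x)=(1-\lambda_i)c_{sq}+\lambda_ic_{sr},\qquad i=1,2.
\]
By the choice of $\lambda_1$ and $\lambda_2$, players 1 and 2 rank the
strategies identically, including ties, for each $C\in\mathcal{C}$. They make
the same choice, so a trajectory that starts in $S'$ stays there.
\end{proof}

\end{document}
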